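# Active Regression for Multiple Target Models: When Can the Labels Be Shared?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active learning (AL) when one labeled dataset has to train $k$ target models. In the worst case, the existing agnostic guarantees for this setting cost $k$ times as many labels as a single model. We determine the optimal cost, up to logarithmic factors, when each model is a $d$-dimensional linear predictor on its own representation, the labels are arbitrary, and every model must come within a factor $1+\varepsilon$ of its own best $\ell_p$ loss. The cost is $d/\varepsilon^2+kd/\varepsilon$ for $p=1$, and $d/\varepsilon+k(d/\varepsilon)^{p/2}+kd/\varepsilon^{p-1}$ for $1<p\le2$. Thus, for $p<2$, polynomially many unrelated models can be trained for essentially the price of one. For $p\ge2$, and for one-shot methods at every $p$, the factor $k$ is unavoidable. The upper bounds come from a query method that charges the sampling variance of all target models to the loss of one common teacher.

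## 1 Introduction

Labels are costly, and AL saves them by querying where a particular model needs them. A system deployed on several devices, however, needs several models, and labels chosen for one may be of little use to another [1, 2].

Tang and Huang [3] formalized this problem. In the realizable case they reduced it to learning the union of the hypothesis spaces. Their general agnostic bound is the sum of the single-model bounds. Huang, Li, Sun and Tang [4] later treated each network as a fixed representation with a trainable last layer, which gives $k$ regression problems with one label vector. Their method draws all queries in one shot. It saves labels when the representations have similar Lewis weights, but its worst-case cost is again proportional to $k$. This leaves a basic question open: *can the target models share their labels when nothing is assumed about the labels or about the relation between the models?*

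In this paper, we answer this question for $\ell_p$ regression and every fixed $p\ge1$. Up to logarithmic factors, the optimal numbers of labels are as follows.

| Loss | One model (known) | $k$ models, one-shot | $k$ models, adaptive |
|---|---|---|---|
| $p=1$ | $d/\varepsilon^2$ | $kd/\varepsilon^2$ | $d/\varepsilon^2+kd/\varepsilon$ |
| $1<p<2$ | $d/\varepsilon$ | $kd/\varepsilon$ | $d/\varepsilon+k(d/\varepsilon)^{p/2}+kd/\varepsilon^{p-1}$ |
| $p\ge2$ | $d^{p/2}/\varepsilon^{p-1}$ | $kd^{p/2}/\varepsilon^{p-1}$ | $kd^{p/2}/\varepsilon^{p-1}$ |

In the worst case, then, labels can be shared exactly when $p<2$ and the queries are adaptive. For the absolute loss, any $1/\varepsilon$ models cost essentially as much as one. Adaptivity brings no such gain for a single model, where one-shot sampling is already near-optimal.

The explanation is that labels do two jobs. They reveal rare instances with large influence, and this search must be paid for by every model. They also average out the residual of a good predictor. All models face the same residual, so the second job can be paid for once. For $p<2$ it is the more expensive job.

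Section 2 reviews related work, and Section 3 states the results. Section 4 proves the lower bounds. Section 5 presents the query method, whose analysis is completed in the appendix.

## 2 Related Work

For a single model, active $\ell_p$ regression is understood up to logarithmic factors. The cases $p=2$, $p=1$, $1<p<2$ and $p>2$ were settled in [5], [6, 7], [8] and [9], respectively. Predictors with a Lipschitz activation are treated in [10, 11].

For multiple models, the closest work is [4]. Let $T\le kd$ be the sum over the instances of their largest Lewis weight among the models. For $p\le2$, that paper obtains a constant-factor guarantee for Lipschitz activations from $\tilde O(T/\varepsilon^4)$ labels, and remarks that this can be improved to $\tilde O(T/\varepsilon^2)$. We remove $T$ from the $\varepsilon^{-2}$ term whenever $p<2$.

Two other results are close in spirit. Hanneke [12] removes the disagreement coefficient from the leading term of single-model agnostic classification. Heinrich [13] shows that adaptivity helps in estimating the means of disjoint blocks under a common norm constraint. Our models may overlap arbitrarily, and each must meet a tolerance set by its own unknown optimum.

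We also borrow several techniques. Fitting a combined model and projecting it onto each target model comes from [3]. Our loss estimate is the difference estimator of survey sampling [14]. The covering and projection arguments follow the Lewis weight literature [15, 16]. The local description of the $\ell_p$ loss is as in [17], and leverage scores at many scales are used in [18].

## 3 Label Complexity of One and of Many Regression Models

### 3.1 Notation and Definitions

The pool has $n$ instances, also called rows, with unknown labels $b\in\mathbb R^n$. A query reveals one entry of $b$. Target model $j\in\{1,\dots,k\}$ has a known feature matrix $A_j\in\mathbb R^{n\times d}$, whose column space $E_j$ is its set of predictions.

Fix $p\ge1$, write $\|\cdot\|$ for the $\ell_p$ norm, and let
$$L(y)=\|b-y\|^p,\qquad \nu_j=\min_{y\in E_j}L(y).$$
The *excess* of $y\in E_j$ is $L(y)-\nu_j$. We call $y$ *$\varepsilon$-good* if its excess is at most $\varepsilon\nu_j$.

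Operations on vectors are entrywise, and $u(S)=\sum_{i\in S}u_i$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $p$. The notation $\tilde O$ also hides a power of $\log(kd/(\varepsilon\delta))$, where $\delta$ is the failure probability and the exponent may depend on $p$. No bound depends on $n$. We assume that $\varepsilon$ is below a small constant depending on $p$.

**Definition 1 (Label complexity).** $\Lambda(k,d,\varepsilon)$ is the least $Q$ with the following property. For all $n$ and $A_1,\dots,A_k$, some randomized algorithm makes at most $Q$ queries and, for every $b$, outputs $\varepsilon$-good predictions for all $k$ models with probability at least $9/10$. The quantity $\Lambda^{\rm os}(k,d,\varepsilon)$ is defined likewise for *one-shot* algorithms, whose queries do not depend on $b$.

**Definition 2 (Leverage scores).** For a subspace $E$ and positive weights $\omega$, let
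$$\mathrm{lev}_i(E,\omega)=\sup_{0\ne a\in E}\frac{\omega_ia_i^2}{\sum_h\omega_ha_h^2}.$$
These are the diagonal entries of the orthogonal projector onto $\omega^{1/2}E$. They are continuous in $\omega$ and sum to $\dim E$.

For $1\le p\le2$, a subspace $E$ has *Lewis weights* $w_i\ge0$ that sum to $\dim E$ [16]. We ignore rows with $w_i=0$, on which $E$ vanishes. With $\tilde a_i=a_i/w_i^{1/p}$, every $a\in E$ satisfies
$$\max_i\tilde a_i^2\le\sum_iw_i\tilde a_i^2,\qquad\text{and hence}\qquad |a_i|^p\le w_i\|a\|^p.\tag{1}$$
We write $w^j$ for the Lewis weights of $E_j$, and $T=\sum_i\max_jw^j_i$.

### 3.2 From a Single Model to Multiple Models

Define
$$\Lambda_1=\begin{cases}d/\varepsilon^2&p=1,\\ d/\varepsilon&1<p\le2,\\ d^{p/2}/\varepsilon^{p-1}&p>2,\end{cases}\qquad M=\begin{cases}d/\varepsilon&p=1,\\ (d/\varepsilon)^{p/2}+d/\varepsilon^{p-1}&1<p\le2,\\ d^{p/2}/\varepsilon^{p-1}&p>2.\end{cases}$$

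**Lemma 1 ([5–9]).** *For a single model, a one-shot algorithm finds an $\varepsilon$-good prediction with probability $1-\delta$ from $\tilde O(\Lambda_1)$ queries.*

Our main result identifies $M$ as the price of each additional model.

**Theorem 1.** *For every fixed $p\ge1$ and all $k\ge1$, $d\ge3$,*
$$\Lambda(k,d,\varepsilon)=\tilde\Theta(\Lambda_1+kM),\qquad \Lambda^{\rm os}(k,d,\varepsilon)=\tilde\Theta(k\Lambda_1).$$
*The lower bounds lose no logarithmic factors. The upper bounds hold at any confidence $1-\delta$, and the adaptive algorithm uses $\tilde O(1)$ batches of queries.*

Applying Lemma 1 to each model with failure probability $\delta/k$ gives the one-shot upper bound. It also gives the adaptive upper bound for $p\ge2$. It remains to prove the lower bounds and the adaptive upper bound for $p<2$.

Our method also covers the nonlinear models of [4].

**Theorem 2.** *Let $1\le p\le2$, and let $f_1,\dots,f_k:\mathbb R\to\mathbb R$ be known 1-Lipschitz functions with $f_j(0)=0$. With $\tilde O(d/\varepsilon^2+T/\varepsilon^p)$ queries, one can find $\hat a_j\in E_j$ such that, with probability $1-\delta$,*
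$$L(f_j(\hat a_j))\le(1+\varepsilon)L(f_j(a))+\varepsilon\|a\|^p\qquad\text{for all }j\text{ and all }a\in E_j.$$

## 4 Limits of Label Sharing

We begin with the cost of finding one altered label.

**Lemma 2.** *For $i\in I$, let $b^i$ differ from $b^0$ only in row $i$. Suppose that every output that is correct for $b^0$ is incorrect for at least half of the $b^i$. Then any successful algorithm needs $Q\ge|I|/3$ queries.*

*Proof.* Draw $i\in I$ uniformly, and run the algorithm on $b^0$ and on $b^i$ with the same coins. With probability at least $0.45$, the output of the first run is incorrect for $b^i$. The runs coincide unless the first one queries $i$, which has probability at most $Q/|I|$. Hence $0.45-Q/|I|\le0.1$. □

*Proof of the lower bounds in Theorem 1.* We split the rows into $k$ blocks. The columns described below for model $j$ are supported on block $j$. In (b) and (c), model $j$ has one further column, which equals $b^0$ outside block $j$ and zero inside. It can therefore fit the other blocks at no loss. An alteration in block $j$ is always tested against model $j$.

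**(a) $\Lambda\gtrsim kd^{\max(1,p/2)}/\varepsilon^{p-1}$ for $p>1$.** This is a $k$-block version of the construction in [8, 9]. There are $N\ge d^{\max(1,p/2)}$ Euclidean unit vectors $z_1,\dots,z_N\in\mathbb R^d$ such that at least half of them satisfy $\sum_h|\langle z_h,z_i\rangle|^p\le C_0$, where $C_0\lesssim1$. For $p\le2$, take the standard basis. For $p>2$, take $\lceil d^{p/2}\rceil$ random normalized sign vectors and apply Khintchine's and Markov's inequalities.

Put $H=1/(4\varepsilon)$ and $s=\lfloor H^{p-1}/(2C_0)\rfloor$. Each block has $s$ copies of each $z_h$ as its feature rows. Let $b^0=0$, so that only the zero prediction is good. An alteration gives label $H$ to one copy of a vector $z_i$ that satisfies the bound above. The parameter $x=z_i$ then has loss at most
$$(H-1)^p+sC_0\le H^p-H^{p-1}/2=(1-2\varepsilon)H^p.$$
So the zero prediction is no longer good. Lemma 2 applies with $|I|\ge ksN/2$.

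**(b) $\Lambda\gtrsim k(d/\varepsilon)^{p/2}$ for $1<p\le2$.** By (a), we may assume that $d\varepsilon$ is below any fixed constant. Each block consists of $d-1$ groups of $s$ rows, with $s$ even, and the columns are the group indicators. In $b^0$, half of each group has label $1$ and half has label $-1$.

Choose $s$ so that $N=(d-1)s$ is within a factor two of $c(d/\varepsilon)^{p/2}$, where $c$ is a small constant. Put $H=N^{1/p}$. When $d\varepsilon$ is small enough in terms of $c$, this choice is possible and $H\ge d$, so that $2\le H^{p-1}\le s$. An alteration multiplies one label by $H$, after which $\nu_j\le2N$.

Suppose this label was $1$. The loss $\phi(x)$ of its group is convex, with $\phi'(0)=-p(H^{p-1}-1)$ and $\phi''\lesssim s$ on $[-1/2,1/2]$. Compare with $x$ equal to a small multiple of $H^{p-1}/s$. This shows that every $x\le0$ has excess
$$\gtrsim H^{2p-2}/s\asymp dN^{1-2/p}\asymp c^{-2/p}\varepsilon N.$$
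For small $c$ this exceeds $\varepsilon\nu_j$. Symmetrically, every $x\ge0$ fails if the label was $-1$. So each output fails for at least half of the $kN$ alterations, and Lemma 2 applies.

**(c) $\Lambda\gtrsim kd/\varepsilon$ for $p=1$.** Each block has one hub row and $d-1\ge2$ groups of $s=\lfloor1/(4\varepsilon)\rfloor$ rows. Column $m$ equals $s$ on the hub and $1$ on group $m$. In $b^0$ the hub has label $s$ and all other rows have label $0$. The loss on the block is
$$s\Big|1-\sum_mx_m\Big|+s\sum_m|x_m|,$$
with minimum $s$. A good output has $\sum_m|x_m|\le1+\varepsilon$, so at most one coordinate is at least $3/4$.

An alteration changes one label in a group $m$ to $1$. The $m$-th unit vector then has loss $s-1$. If $x_m<3/4$, the loss is at least
$$s+|1-x_m|-|x_m|>s-\tfrac12>(1+\varepsilon)(s-1).$$
Lemma 2 applies with $|I|=k(d-1)s$.

**(d) $\Lambda\gtrsim\Lambda_1$ and $\Lambda^{\rm os}\gtrsim k\Lambda_1$.** For $p>2$, both follow from (a). For $p\le2$ we use the usual biased-coin argument. Each block has $d$ groups of $N$ rows, with indicator columns.

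Fix a block $j$ and set $b=0$ outside it. Draw $\theta\in\{\pm1\}^d$ uniformly, and give group $m$ independent $\pm1$ labels of mean $\kappa\theta_m$. Here $\kappa=C\varepsilon$ if $p=1$, and $\kappa=C\sqrt\varepsilon$ otherwise. For large $N$, all empirical means are within $\kappa/2$ of their expectations with probability $0.99$.

On this event, a coordinate with $x_m\theta_m\le0$ contributes excess $\gtrsim\kappa N$ if $p=1$, and $\gtrsim\kappa^2N$ otherwise. Since $\nu_j\le dN$, for large $C$ a good output has at most $d/10$ such coordinates. Their expected fraction is therefore at most $0.21$.

Let $Q_j$ be the expected number of queries in block $j$. Flipping $\theta_m$ changes the transcript by a KL divergence of $O(\kappa^2)$ per expected query in group $m$. By Pinsker's and Jensen's inequalities, the expected fraction is at least $\frac12-O(\kappa\sqrt{Q_j/d})$. Thus $Q_j\gtrsim d/\kappa^2\asymp\Lambda_1$. For a one-shot algorithm, $Q_j$ does not depend on $b$, so the bounds for the $k$ blocks add up. □

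## 5 A Load-based AL Method for Multiple Models

From now on $1\le p\le2$. Let $\ell$ be the least odd integer above $C\log(kd/(\varepsilon\delta))$, where $C$ is a large constant depending on $p$. *With high probability* means with failure probability $e^{-\Omega(\ell)}$. We use $\mathrm{poly}(k,\ell)$ such events, so all of them hold together with probability $1-\delta$. We prove the guarantees with $O(\varepsilon)$ in place of $\varepsilon$, which suffices after rescaling.

### 5.1 A Common Teacher

For Theorem 1, we first apply Lemma 1 to $E_1+\dots+E_k$ at constant accuracy. This costs $\tilde O(kd)$ queries and gives a *teacher* $g$. Write
$$r=b-g,\qquad\rho_i=|r_i|^p,\qquad R=\sum_i\rho_i.$$
With high probability, $R\le2\min_j\nu_j$. For Theorem 2 we simply take $g=0$.

A *design* is a positive vector $q$ with integer sum. A *$q$-sample* consists of $\|q\|_1$ independent rows drawn with probabilities proportional to $q$. It gives the unbiased estimate $\hat\Sigma(u)=\sum_{\text{draws }i}u_i/q_i$ of $\sum_iu_i$. We estimate the loss by
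$$\hat L(y)=\|g-y\|^p+\hat\Sigma\big(|b-y|^p-|g-y|^p\big).\tag{2}$$

The appendix shows that the fluctuation of (2) on model $j$ is governed by its *load* $\sum_i\rho_i\tau^j_i/q_i$, where $\tau^j$ is a known *demand* vector of sum $\tilde O(d)$. If $q\ge\beta\sum_j\tau^j$, then the loads of all models sum to at most $R/\beta$. So only a few models can have a large load, and only those need more labels.

A sample cannot rule out a large load on rows that it is unlikely to visit. We therefore work with the trimmed sum
$$\mathrm{tr}_q(u)=\min\{u(S^c):q(S)\le1/20\},\qquad u\ge0.$$
A floor $q^0$ on the design will make the trimmed rows harmless.

**Lemma 3.** *An $\ell q$-sample satisfies $\hat\Sigma(u)\ge\mathrm{tr}_q(u)/2$ with high probability.*

*Proof.* Assume $Y=\mathrm{tr}_q(u)>0$, and let $u'_i=\min(u_i,20Yq_i)$. If the truncated rows have $q$-mass at least $1/20$, they contribute at least $Y$ to $\sum_iu_i'$. Otherwise the remaining rows do, by the definition of $Y$. Each draw adds at most $20Y/\ell$ to $\hat\Sigma(u')$, so the Chernoff bound gives the claim. □

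### 5.2 Allocating the Labels

The demands may depend on the design. We require each $\tau^j(q)\ge0$ to be continuous in $q$, with a sum that is at most $D$ and does not depend on $q$.

**Algorithm 1: Load-based allocation**

*Input:* a floor $q^0\ge0$, demands $\tau^j$, and parameters $\beta_0,\zeta\in(0,1]$.

Set $J=\{1,\dots,k\}$ and $\beta=\beta_0$. While $J\neq\emptyset$:

1. Solve $q=q^0+\beta\sum_{j\in J}\tau^j(q)+(c/n)\mathbf 1$, where $c\in(0,1]$ makes the sum an integer.
2. Query $\ell$ independent $\ell q$-samples. Keep the one with the smallest $\hat R=\hat\Sigma(\rho)$.
3. Assign $q$ to every $j\in J$ with $\hat\Sigma(\rho\tau^j(q)/q)\le\zeta\hat R$, and remove these models from $J$.
4. Query $\ell$ fresh $q$-samples, shared by the models just removed.
5. Double $\beta$.

The equation in step 1 has a solution by Brouwer's theorem, applied to the vectors $q\ge(c/n)\mathbf 1$ with the prescribed sum. Solving it needs no labels.

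**Lemma 4.** *Algorithm 1 stops after $O(\log(2/(\beta_0\zeta)))$ rounds, and each round makes*
$$O\big(\ell^2(1+\|q^0\|_1+D\beta_0k+D/\zeta)\big)$$
*queries. The design assigned to model $j$ satisfies $q\ge q^0+\beta_0\tau^j(q)$ and, with high probability,*
$$\mathrm{tr}_q\big(\rho\tau^j(q)/q\big)\le4\zeta R.$$

*Proof.* Since $\beta\sum_{j\in J}\tau^j(q)\le q$, the estimated loads sum to at most $\hat R/\beta$. Fewer than $1/(\beta\zeta)$ models therefore survive step 3. Hence $\beta|J|\le2/\zeta$ in every round after the first, and no model survives once $\beta\ge1/\zeta$. This proves the bounds on rounds and queries.

By Markov's inequality, $\hat R\le2R$ except with probability $2^{-\ell}$. Apply Lemma 3 to every model and each of the $\ell$ samples in step 2. A removed model then has trimmed load at most $2\zeta\hat R\le4\zeta R$. □

Given a center $y^0$ for model $j$, let $\hat G_j(y)$ be the median of $\hat L(y)-\hat L(y^0)$ over its $\ell$ fresh samples. It estimates $G_j(y)=L(y)-L(y^0)$. If one sample obeys a uniform error bound with probability at least $0.8$, then with high probability most samples do, and so does the median.

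### 5.3 Learning the Target Models

For $p=1$ and for Theorem 2, one call to Algorithm 1 suffices, with Lewis weights as the demands (Appendix A.2).

For linear models with $1<p\le2$, we keep a version space for each model. The floor at a row is determined by how much the surviving predictions disagree there. The constants $C_1,C_2$ below are fixed in Appendix A.3.

**Algorithm 2: Learning $k$ models for $1<p\le2$**

*Initialize.* Take a design $q\ge\varepsilon^{1-p}\sum_jw^j$ of sum at most $kd\varepsilon^{1-p}+1$, and compute $\hat R$ as in step 2 above. Let $\bar y_j$ minimize $\|g-y\|$ over $E_j$, and set
$$B_j=\|g-\bar y_j\|^p+\hat R,\qquad V_j=\{y\in E_j:\|y-\bar y_j\|^p\le C_1B_j\},\qquad\eta_j=C_2B_j.$$
Models with $B_j=0$ skip the loop.

*Repeat $\lceil\log_2(1/\varepsilon)\rceil$ times:*

1. For each $j$, pick $y^0\in V_j$ and let $v=g-y^0$. Set $\sigma^j_i=\max_{y\in V_j}|y_i-y^0_i|^p$ and
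$$\tau^j(q)=\sum_{s\in\{2^m\eta_j\,:\,m=-\ell,\dots,\ell\}}\mathrm{lev}\big(E_j,(|v|^p+sq)^{1-2/p}\big).\tag{3}$$
2. Run Algorithm 1 with $q^0=\ell M\sum_j\sigma^j/\|\sigma^j\|_1$, $\beta_0=1$ and $\zeta=\varepsilon/\ell^{2p'}$, where $p'=p/(p-1)$. Terms with $\sigma^j=0$ are omitted.
3. Replace $V_j$ by $\{y\in V_j:\hat G_j(y)\le\min_{V_j}\hat G_j+\eta_j/4\}$, and halve $\eta_j$.

*Output* any element of each $V_j$.

Here $D=(2\ell+1)d$. By Lemma 4, Algorithm 2 always makes $\tilde O(kM+d/\varepsilon)$ queries in $\tilde O(1)$ batches. Appendix A.3 proves its correctness.

## 6 Conclusion

We determined the worst-case label complexity of agnostic $\ell_p$ regression for multiple target models, up to logarithmic factors. For $p<2$, adaptive queries let arbitrary models share the dominant cost in $1/\varepsilon$. For $p\ge2$, or without adaptivity, separate labeling is essentially optimal. The results count labels only. The estimated objectives can be nonconvex, and whether the same bounds can be attained in polynomial time is left open.

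## Appendix A: Proofs of the Upper Bounds

### A.1 Preliminaries

We use symmetrization and the following standard inequalities.

* **Contraction** [19]. If $\phi_u$ is $\lambda_u$-Lipschitz, $\phi_u(0)=0$, and the $\epsilon_u$ are independent random signs, then $\mathbb E\sup_{x\in K}|\sum_u\epsilon_u\phi_u(x_u)|\le2\,\mathbb E\sup_{x\in K}|\sum_u\epsilon_u\lambda_ux_u|$.
* **Dual Sudakov** [19]. Let $N$ be a norm and $\gamma$ a standard Gaussian vector on a Euclidean space. A Euclidean ball of radius $u$ is covered by $\exp(O(u\,\mathbb EN(\gamma)/t)^2)$ balls of $N$-radius $t$.
* **Rosenthal** [20]. For fixed $e\ge2$, a sum $X$ of independent centered variables $X_u$ satisfies $\mathbb E|X|^e\le C_e\big((\mathbb EX^2)^{e/2}+\sum_u\mathbb E|X_u|^e\big)$.

For scalars, put $H_r(x)=|x+r|^p-|x|^p$. Treating $|x|\le2|r|$ and $|x|>2|r|$ separately gives, almost everywhere,
$$|H_r'(x)|\lesssim|r|(|r|+|x|)^{p-2}.\tag{4}$$
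The right side is at most $|r|^{p-1}$, and also at most $|r|^{p/2}|x|^{p/2-1}$. Integrating,
$$|H_r(x)-H_r(x')|\lesssim\min\big\{|r|^{p-1}|x-x'|,\ |r|^{p/2}|x-x'|^{p/2}\big\}.\tag{5}$$

Fix a model and drop its index. Write its predictions as $y^0+f(a)$ with $a\in E$, where $f$ is the identity for a linear model. With $v=g-y^0$, let
$$\Delta_i(x)=H_{r_i}(v_i-f(x))-H_{r_i}(v_i).$$
For a set $S$ of rows, define
$$Z_S(a)=\sum_{\text{draws }i\notin S}\frac{\Delta_i(a_i)}{q_i}-\sum_{i\notin S}\Delta_i(a_i).$$
A $q$-sample avoids $S$ with probability at least $1-q(S)$. In that case, (5) and Hölder's inequality show that its error in estimating $G(y^0+f(a))$ is at most
$$|Z_S(a)|+O\big(R^{1-1/p}\|a_S\|\big).\tag{6}$$

### A.2 Proof of Theorem 2, and of Theorem 1 for $p=1$

**Lemma 5.** *Let $m=\|q\|_1$, $\lambda=\log(2md)$ and $U=\sum_{i\notin S}\rho_iw_i/q_i$. For every $B>0$,*
$$\mathbb E\sup_{a\in E,\ \|a\|^p\le B}|Z_S(a)|\lesssim\lambda^{3/2}\sqrt{BU}.$$

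*Proof.* We use only $\Delta_i(0)=0$ and the second bound in (5), so by rescaling $a$ and $\rho$ we may take $B=1$. Symmetrize, and condition on the draws. With $e=2+\ln d$, define on $E$
$$|a|^2=\sum_iw_i\tilde a_i^2,\qquad N(a)=\max\Big\{\max_{\text{draws }i}|\tilde a_i|,\ \Big(\sum_iw_i|\tilde a_i|^e\Big)^{1/e}\Big\}.$$
By (1), $N\le1$ on the unit $\ell_p$ ball. Also by (1), each coordinate $\tilde\gamma_i$ of a standard Gaussian vector in $(E,|\cdot|)$ has variance at most one. Hence $\mathbb EN(\gamma)\lesssim\sqrt\lambda$.

Suppose $\|a\|\le2$ and $N(a)\le t\le2$. Splitting the rows at $|\tilde a_i|=t$ gives
$$|a|^2\le t^{2-p}\|a\|^p+t^{2-e}t^e\lesssim t^{2-p}.$$
By dual Sudakov, a subset of the unit ball with $N$-diameter at most $t$ splits into $\exp(O(\lambda t^{-p}))$ parts of diameter at most $t/2$. Iterating gives nested partitions at dyadic diameters $t$, with $\exp(O(\lambda t^{-p}))$ parts.

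Let $\hat U=\sum_{\text{draws }i\notin S}\rho_iw_i/q_i^2$, so that $\mathbb E\hat U=U$. By (5),
$$\sum_{\text{draws }i\notin S}\frac{(\Delta_i(a_i)-\Delta_i(a'_i))^2}{q_i^2}\lesssim N(a-a')^p\,\hat U.$$
Chain from $0$ along the partitions. The links at diameter $t$ contribute $O(\sqrt{\lambda t^{-p}}\sqrt{t^p\hat U})=O(\sqrt{\lambda\hat U})$ to the expected supremum. After $O(\lambda)$ levels we have $t^p\le1/m$, and the remainder is $O(\sqrt{\hat U})$ by Cauchy–Schwarz. Taking expectations finishes the proof. □

Run Algorithm 1 with
$$q^0=\varepsilon^{-p}\max_jw^j,\qquad\tau^j=w^j,\qquad\beta_0=1/k,\qquad\zeta=\varepsilon^2/\ell^3.$$
It makes $\tilde O(T/\varepsilon^p+d/\varepsilon^2)$ queries, and $\lambda\lesssim\ell$. We claim that, with high probability,
$$|\hat G(y)-G(y)|\lesssim\varepsilon(R+\|a\|^p)\qquad\text{for all }y=y^0+f(a),\ a\in E.\tag{7}$$

If $R=0$, the estimate is exact. Otherwise Lemma 4 gives a set $S$ with $q(S)\le1/20$ and $U\le4\zeta R$. The floor gives $w(S)\le\varepsilon^p$, so $\|a_S\|\le\varepsilon\|a\|$ by (1). The second term of (6) is thus $O(\varepsilon(R+\|a\|^p))$. For the first term, Lemma 5 with $B=2^hR$ gives
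$$\mathbb E\sup_{a\in E}\frac{|Z_S(a)|}{R+\|a\|^p}\lesssim\sum_{h\ge0}\frac{\ell^{3/2}\sqrt{2^hR\cdot\zeta R}}{2^hR}\lesssim\varepsilon.$$
By Markov's inequality, one sample obeys (7) with probability at least $0.9$. This proves the claim.

*Proof of Theorem 2.* Take $g=y^0=0$. Let $\hat a$ minimize $\hat G(f(a))+C'\varepsilon\|a\|^p$, where $C'$ is twice the constant in (7). This function is continuous, and it is coercive when (7) holds. For every $a\in E$, (7) gives
$$L(f(\hat a))\le L(f(a))+O(\varepsilon)(R+\|a\|^p).$$
Finally, $R=\|b\|^p\lesssim L(f(a))+\|a\|^p$. □

*Proof of the upper bound in Theorem 1 for $p=1$.* Use the teacher of Section 5.1, and let $y^0$ minimize $\|g-y\|$ over $E$. The triangle inequality gives $L(y^0)\lesssim\nu$. Hence $R+\|y-y^0\|\lesssim L(y)$ for all $y\in E$, and the error in (7) is $O(\varepsilon)L(y)$. A minimizer of $\hat G$ is therefore $O(\varepsilon)$-good. The total cost is $\tilde O(kd+T/\varepsilon+d/\varepsilon^2)$, and $T\le kd$. □

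### A.3 Proof of Theorem 1 for $1<p\le2$

Define $\Gamma_t(a)=\sum_ia_i^2(|t_i|+|a_i|)^{p-2}$, where terms with $a_i=0$ are zero. Let $F(x)=\mathrm{sign}(x)|x|^{p/2}$.

For fixed $-1<e\le0$, the integrals over $u\in[0,1]$ of $|x-uz|^e$ and of $(1-u)|x-uz|^e$ are both of order $(|x|+|z|)^e$. Taylor's formula therefore gives
$$|x-z|^p-|x|^p+p\,\mathrm{sign}(x)|x|^{p-1}z\ \asymp\ z^2(|x|+|z|)^{p-2}\ \asymp\ (F(x-z)-F(x))^2.$$
Let $y^*$ minimize $L$ over $E$. The linear terms sum to zero at $y^*$, so for $y\in E$,
$$L(y)-\nu\asymp\|F(b-y)-F(b-y^*)\|_2^2\lesssim\|y-y^*\|^p.\tag{8}$$
Put $t=|v|+|r|$, which dominates $|b-y^0|$. If both $y$ and $y^0$ have excess at most $\eta$, the triangle inequality in $\ell_2$ gives
$$\Gamma_t(y-y^0)\le\Gamma_{b-y^0}(y-y^0)\asymp\|F(b-y)-F(b-y^0)\|_2^2\lesssim\eta.\tag{9}$$

The next lemma bounds the total disagreement of a version space. It is the source of the two terms in $M$.

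**Lemma 6.** *If $K=\{a\in E:\Gamma_t(a)\le\eta\}$ with $\eta>0$, then*
$$\sum_i\sup_{a\in K}|a_i|^p\lesssim d\eta+(d\eta)^{p/2}\big(\|t\|^p\big)^{1-p/2}.$$

*Proof.* By Brouwer's theorem, there is a vector $\pi=\mathrm{lev}(E,u^{p-2})$ with $u_i^p=t_i^p+\eta\pi_i+\eta/n$. Suppose that $a\in E$ has $\sum_iu_i^{p-2}a_i^2=\eta$. Then
$$a_i^2\le\eta\pi_iu_i^{2-p}\le u_i^2,$$
and so $\Gamma_t(a)\ge\eta/2$. Since $\Gamma_t(ca)\ge c\,\Gamma_t(a)$ for $c\ge1$, every nonzero element of $K$ is at most twice such a vector. By Hölder's inequality, the sum in the lemma is therefore
$$\lesssim\sum_i(\eta\pi_i)^{p/2}(u_i^p)^{1-p/2}\le(d\eta)^{p/2}\big(\|t\|^p+(d+1)\eta\big)^{1-p/2}.\qquad\square$$

The main step is to control the fluctuation by the load. The curvature of the loss depends on the unknown residual $r$. The demand (3) covers this by trying every scale $s$ for the ratio $\rho_i/q_i$.

**Lemma 7.** *Let $\tau=\tau(q)$ be given by (3), and suppose $\tau\le q$. Let $q(S)\le1/2$, and suppose $\rho_i\le2^\ell\eta q_i$ for $i\notin S$. Suppose also that*
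$$U:=\sum_{i\notin S}\rho_i\tau_i/q_i+2^{-\ell}d\eta\le\eta.$$
*If $\Gamma_t\lesssim\eta$ on $K\subseteq E$, then for every $\kappa\in(0,1]$,*
$$\mathbb E\sup_{a\in K}|Z_S(a)|\lesssim\kappa\eta+\kappa^{-1}\ell\,\eta\,(U/\eta)^{1/p'}.$$

*Proof.* **Step 1: reduction to a linear process.** Let $\lambda_i=|r_i|t_i^{p-2}$, with $\lambda_i=0$ if $r_i=0$. We construct $O(\lambda_i/\kappa)$-Lipschitz functions $\Delta_i^\circ$ and $\Psi_i$, vanishing at zero, such that
$$|\Delta_i(x)-\Delta_i^\circ(x)|\le\Psi_i(x)\lesssim\kappa\,x^2(t_i+|x|)^{p-2}.\tag{10}$$

If $|r_i|\ge\kappa|v_i|$, take $\Delta_i^\circ=\Delta_i$ and $\Psi_i=0$. By (5), the Lipschitz constant is $O(|r_i|^{p-1})=O(\lambda_i/\kappa)$.

Otherwise $t_i\asymp|v_i|$. By (4), $\Delta_i$ is $O(\lambda_i)$-Lipschitz on $[-|v_i|/2,|v_i|/2]$. For all $x$, it also satisfies
$$|\Delta_i(x)|\lesssim|r_i||x|\int_0^1|v_i-ux|^{p-2}\,du\lesssim\lambda_i|x|.$$
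Let $\Delta_i^\circ$ be $\Delta_i$ with its argument clipped to that interval. Let $\Psi_i(x)=C'\lambda_i(|x|-|v_i|/4)_+$ for a large constant $C'$. The first inequality of (10) follows. The second holds because $\lambda_i|x|\lesssim\kappa|v_i|^{p-1}|x|\lesssim\kappa|x|^p$ when $|x|>|v_i|/4$.

By (10), $|Z_S(a)|$ is at most the sum of the absolute sampling errors of $\Delta^\circ$ and $\Psi$, plus $2\sum_i\Psi_i(a_i)\lesssim\kappa\eta$. Symmetrization and contraction now give
$$\mathbb E\sup_K|Z_S|\lesssim\kappa\eta+\kappa^{-1}\,\mathbb E\sup_{a\in K}\Big|\sum_{\text{draws }i\notin S}\epsilon\,\lambda_ia_i/q_i\Big|,\tag{11}$$
where each draw has its own random sign $\epsilon$.

**Step 2: projection at one scale.** Assign each $i\notin S$ to the smallest scale $s$ in (3) with $\rho_i\le sq_i$. Fix a scale $s$, let $I$ be its set of rows, and put $\omega=(|v|^p+sq)^{1-2/p}$.

Let $P$ be the orthogonal projector onto the restriction of $\omega^{1/2}E$ to $S^c$. The rows of $S$ have total leverage at most $q(S)\le1/2$. Removing them therefore at most doubles the other scores, so
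$$P_{ii}\le2\tau_i\le2q_i,\qquad s\sum_{i\in I}P_{ii}\lesssim U.\tag{12}$$
The second bound uses $s<2\rho_i/q_i$ above the lowest scale, and $\operatorname{trace}P\le d$ at the lowest scale.

The function $x\mapsto x(|v_i|^p+x)^{1-2/p}$ is increasing. Hence, for $i\in I$,
$$\lambda_i^2\le\rho_it_i^{p-2}\lesssim sq_i\omega_i.\tag{13}$$

Since $P$ fixes the restriction of $\omega^{1/2}a$, the rows of $I$ contribute $\sum_{h\notin S}a_hY_h$ to the sum in (11), where
$$Y_h=\omega_h^{1/2}X_h,\qquad X_h=\sum_{\text{draws }i\in I}\epsilon\,\frac{P_{hi}\lambda_i}{q_i\omega_i^{1/2}}.$$

**Step 3: moments.** Let $\pi_h=\sum_{i\in I}P_{hi}^2$. By (12), we have $\pi_h\le P_{hh}\le2\tau_h\le2q_h$ and $s\sum_h\pi_h\lesssim U$.

By (13), $\mathbb EX_h^2\lesssim s\pi_h$. The square of each summand of $X_h$ is $\lesssim sP_{hh}P_{ii}/q_i\lesssim sq_h$. Rosenthal's inequality then gives
$$\mathbb E|X_h|^{p'}\lesssim s\pi_h(sq_h)^{p'/2-1}.$$
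From the definition of $\omega$,
$$\omega_h^{p'/2}\le(sq_h)^{1-p'/2},\qquad t_h^{2-p}\omega_h\lesssim1+\frac{\rho_h}{sq_h}.$$
Combining these bounds,
$$\mathbb E\sum_{h\notin S}\big(t_h^{2-p}Y_h^2+|Y_h|^{p'}\big)\lesssim s\sum_{h\notin S}\pi_h+\sum_{h\notin S}\frac{\pi_h\rho_h}{q_h}\lesssim U.\tag{14}$$

**Step 4: duality.** Young's inequality, applied separately for $|x|\le t_h$ and $|x|>t_h$, gives
$$|xz|\lesssim x^2(t_h+|x|)^{p-2}+t_h^{2-p}z^2+|z|^{p'}.$$
Take $x=a_h$ and $z=\mu Y_h$, where $\mu=(\eta/U)^{1/p'}\ge1$. Since $p'\ge2$, (14) yields
$$\mu\,\mathbb E\sup_{a\in K}\Big|\sum_{h\notin S}a_hY_h\Big|\lesssim\eta+\mu^{p'}U\lesssim\eta.$$
Summing over the $2\ell+1$ scales and substituting in (11) proves the lemma. □

*Proof of the upper bound in Theorem 1 for $1<p\le2$.* The queries were counted in Section 5.3. We fix one model and prove that its output is $O(\varepsilon)$-good.

**Initialization.** Lemma 3 and Markov's inequality give $\mathrm{tr}_q(\rho)/2\le\hat R\le2R$ with high probability. Thus $B\lesssim\nu$, and there is a set $S$ with $w(S)\le\varepsilon^{p-1}/20$ and $\rho(S^c)\le2\hat R$.

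Put $z=b-\bar y$ and $a=y^*-\bar y$. Then
$$\|z\|^p\lesssim\nu,\qquad\|z_{S^c}\|^p\lesssim B,\qquad\|a_S\|^p\le\varepsilon^{p-1}\|a\|^p/20.$$
From $\|z-a\|\le\|z\|$, convexity and Hölder's inequality,
$$\|(z-a)_{S^c}\|^p\le\|z_{S^c}\|^p+p\|z\|^{p-1}\|a_S\|.$$
Hence $\|a\|^p\lesssim\|a_{S^c}\|^p\lesssim B+(\varepsilon\nu)^{1-1/p}\|a\|$. It follows that $\|a\|^p\le C_1\max(B,\varepsilon\nu)$ for a suitable constant $C_1$.

By (8), every element of the initial $V$ has excess at most $C_2\max(B,\varepsilon\nu)$ for a suitable $C_2$. The version spaces are always nonempty, compact and nested, so we are done if $B\le\varepsilon\nu$. Otherwise $\eta\lesssim\nu$, and the following invariant holds at the start:
$$y^*\in V,\quad\text{and every }y\in V\text{ has excess at most }\eta.\tag{15}$$

**One iteration.** Suppose that (15) holds and $\eta\ge\varepsilon\nu$. By (9), $\Gamma_t\lesssim\eta$ on $K=V-y^0$. Moreover, $\|t\|^p\lesssim L(y^0)+R\lesssim\nu$.

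Let $q$ be the design assigned to the model, so that $\tau\le q$. Take the trimmed set from Lemma 4, and add the rows with $\rho_i>20Rq_i$, whose $q$-mass is at most $1/20$. The resulting set $S$ has $q(S)\le1/10$. Outside it, $\rho_i\le20Rq_i\le2^\ell\eta q_i$. Furthermore,
$$U\le4\zeta R+2^{-\ell}d\eta\lesssim\eta/\ell^{2p'}.$$
Lemma 7 with $\kappa=\ell^{-1/2}$ gives $\mathbb E\sup_K|Z_S|\lesssim\eta/\sqrt\ell$.

The floor gives $\sigma(S)\le\|\sigma\|_1/(\ell M)$. By Lemma 6 and $\nu/\eta\le1/\varepsilon$, every $a\in K$ satisfies
$$R^{p-1}\|a_S\|^p\lesssim\frac{\nu^{p-1}\big(d\eta+(d\eta)^{p/2}\nu^{1-p/2}\big)}{\ell M}=\frac{\eta^p}{\ell M}\Big(d\Big(\frac\nu\eta\Big)^{p-1}+\Big(\frac{d\nu}\eta\Big)^{p/2}\Big)\le\frac{\eta^p}{\ell}.$$

Take the constant in $\ell$ large enough. By (6) and Markov's inequality, one fresh sample then has error at most $\eta/8$ throughout $V$ with probability at least $0.8$. So $\hat G$ has this accuracy with high probability. Step 3 of Algorithm 2 consequently retains $y^*$ and retains only predictions of excess at most $\eta/2$. This restores (15). The argument does not require the invariant for any other model.

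**Termination.** If $\eta$ falls below $\varepsilon\nu$, then (15) and nesting make the output $\varepsilon$-good. Otherwise (15) survives all the iterations, and the final value of $\eta$ is at most $\varepsilon C_2B\lesssim\varepsilon\nu$. A union bound over the models and iterations completes the proof of Theorem 1. □
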